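# Mixed Regression with Any Fixed Number of Components: Minimax Optimal Rates at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each fixed $k$, we determine the minimax rate for estimating the regressors in a mixture of $k$ linear regressions, as a function of the dimension $p$, the sample size, the noise level and the separation. The upper and lower bounds agree up to constants. A polynomial-time algorithm attains the rate as soon as the sample size is a constant multiple of $p$. The covariates have i.i.d. entries from an unknown nondegenerate sub-Gaussian law, the noise law and the mixing proportions are unknown, and the regressors are unrestricted. The same algorithm has optimal error under adversarial noise.

## 1 Introduction

In mixed linear regression we observe
$$y_i=\langle x_i,\beta^*_{z_i}\rangle+e_i,\qquad i=1,\dots,n,\tag{1}$$
with hidden labels $z_i\in[k]$, and we wish to estimate $\beta_1^*,\dots,\beta_k^*\in\mathbb R^p$.

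Chen, Yi and Caramanis [1] solved the case $k=2$ by convex programming. Under arbitrary noise their error is of order $\|e\|_2/\sqrt n$, provided that the distance between the regressors is comparable to their norms. Under stochastic noise they found a rate with three phases and attained it within a factor $\log^4n$. That result also needs Gaussian covariates, balanced labels, a known noise variance and $n\gtrsim p\log^8n$. They asked which assumptions can be dropped, and what happens with more components.

**Contributions.** We address both questions. Let $\Delta$ be the smallest distance between two regressors, and suppose that each label occurs in a constant fraction of the $n\gtrsim p$ samples.

- For arbitrary noise, we estimate all $k$ regressors with error $O(\|e\|_1/n)$, which is $O(\|e\|_2/\sqrt n)$. No separation is needed.
- For stochastic noise of size $\sigma$, put $\kappa=\max\{1,\sigma/\Delta\}$. Our error is of order
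$$\sigma\min\Big\{\Big(\frac pn\Big)^{1/4},\ \kappa^{k-1}\sqrt{\frac pn}\Big\}+\sigma\min\Big\{n^{-1/(2d)},\ \frac{\kappa^{d-1}}{\sqrt n}\Big\},\tag{2}$$
where $d=2k-1$ for unknown proportions and $d=k$ for balanced labels. The algorithm knows neither $\sigma$ nor $\Delta$, nor the laws of the design and the noise.
- We prove that (2) is a minimax lower bound, for every design we allow and every $\Delta\ge0$.

For $k=2$ and balanced labels, (2) is the three-phase rate of [1] without logarithms.

## 2 Related Work and Contributions

For two components, Kwon, Ho and Caramanis [2] showed that EM attains the rate of [1], up to logarithms, in the symmetric balanced Gaussian model. For larger $k$, EM converges locally at high signal-to-noise ratio [3]. Li and Liang [4] recover separated regressors from nearly linearly many noiseless Gaussian samples. Tensor methods use known score functions of the design [5], and trimmed least squares has been analyzed under corruptions [6].

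Another line of work reduces the dependence on $k$ under Gaussian design [7, 8]. Most recently, Cao, Qi and Wang [9] learn the joint law, and in the noiseless case the regressors, with time and sample size polynomial in $p$ and $k$. We keep $k$ fixed and seek the exact dependence on everything else.

For location mixtures with bounded means, the worst-case rate is $n^{-1/(4k-2)}$ on the line [10, 11] and $(p/n)^{1/4}+n^{-1/(4k-2)}$ for Gaussian mixtures in dimension $p$ [12]. To our knowledge, (2) was not known for mixed regression with $k\ge3$, even under Gaussian design.

Several ingredients come from earlier work:

- Products of residuals underlie both [1] and the algebraic method of [13].
- Repeated recentering appears in [4, 7].
- Our kernel extends the extraction of moments by Hermite polynomials, as in [8].
- Moment comparison by interpolation and projection follows [11, 12].
- He and Cheng [14] enlarge a subspace by moment contractions with one free index and then fit moments inside it, for bounded Gaussian location mixtures. Algorithm 1 has the same plan.

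The main new ingredient is Lemma 3. It shows that normalized products of residuals can isolate one group of regressors, with bounded variance, however far away the other groups are. This is why our error scales with $\sigma$ and not with the norms of the regressors.

## 3 Main Results

### 3.1 Problem Set Up

Fix $k\ge2$, $w>0$ and $K\ge1$, and put $m=8^k$. The labels in (1) are fixed, and label $b$ occurs $n_b\ge wn$ times. The entries of the $x_i$ are independent copies of a variable $\zeta$ with
$$\mathbb E\zeta=0,\quad\mathbb E\zeta^2=1,\quad\|\zeta\|_{\psi_2}\le K,\quad\mathbb EQ(\zeta)^2\ge1/K\ \text{ for all monic }Q\text{ of degree}\le m.\tag{3}$$

Write $\theta^*=(\beta_1^*,\dots,\beta_k^*)$. Our loss $\rho(\theta,\theta^*)$ is the Hausdorff distance between the two sets of regressors. For $k=2$, the loss of [1] lies between $\rho$ and $2\rho$.

**Notation.** Positive constants $C,c$ depend only on $k,w,K$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms, and $[s]_T$ for $s$ clipped to $[-T,T]$. For a confidence parameter $t\ge1$, set
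$$\epsilon=\sqrt{\frac{p+t}n},\qquad\delta=\sqrt{\frac tn},\qquad F_d(\epsilon,\delta,\kappa)=\min\{\epsilon^{1/2},\kappa^{k-1}\epsilon\}+\min\{\delta^{1/d},\kappa^{d-1}\delta\}.$$
Each sample is assigned independently and uniformly to one of six folds $J_0,\dots,J_5$.

**Products of residuals.** Take centers $a=(a_1,\dots,a_k)$, a radius $r>0$, and $\alpha\in\mathbb Z_{\ge0}^k$ with $|\alpha|=\sum_b\alpha_b\le m$. Define
$$S_\alpha=\max_{b'}\prod_b(r+\|a_{b'}-a_b\|)^{\alpha_b},$$
$$R_\alpha(x,y)=\frac1{S_\alpha}\prod_b(y-\langle x,a_b\rangle)^{\alpha_b},\qquad\psi_\alpha(\beta,\xi)=\frac1{S_\alpha}\prod_b\langle\xi,\beta-a_b\rangle^{\alpha_b}.$$
On a fold $J$ we estimate $\Psi_\alpha(\xi)=|J|^{-1}\sum_{i\in J}\psi_\alpha(\beta^*_{z_i},\xi)$ and its first two derivatives.

**The kernel.** For $j\le m$, let $h_j$ be the polynomial of degree $j$ with $\mathbb E[\zeta^ih_j(\zeta)]=\mathbf 1\{i=j\}$ for $0\le i\le j$. Define polynomials $g_1,\dots,g_m$ by the formal identity
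$$\sum_{j=0}^mh_j(s)\lambda^j=\exp\Big(\sum_{j=1}^mg_j(s)\lambda^j\Big)\pmod{\lambda^{m+1}}.$$
Then $g_1(s)=s$ and $\deg g_j\le j$. Put $U_j=\sum_{l=1}^p\xi(l)^jg_j(x(l))$, and let $\Phi_\ell(x,\xi)$ be the coefficient of $\lambda^\ell$ in $\exp(\sum_jU_j\lambda^j)$.

The kernel $\Phi_\ell$ depends on the design law only through $\mathbb E\zeta^j$ for $3\le j\le2m$. Replacing these moments by the averages of $[x_i(1)^j]_{1/\delta}$ over $J_0$ gives $\hat\Phi_\ell$. Let
$$\Gamma(x,\xi)=\Big(1+\langle\xi,x\rangle^2+\sum_l\xi(l)^2x(l)^{2m}\Big)^m.$$
For $j=0,1,2$, our estimate of $\nabla^j\Psi_\alpha(\xi)$ at truncation level $T\ge1$ is
$$\hat\Psi^{(j)}_\alpha(\xi)=\frac1{|J|}\sum_{i\in J}[R_\alpha(x_i,y_i)]_T\,\mathbf 1\{\Gamma(x_i,\xi)\le T\}\,\nabla_\xi^j\hat\Phi_{|\alpha|}(x_i,\xi).\tag{4}$$

For a subspace $V$, let $\Xi(V)$ be a $\chi$-net of its unit sphere of size at most $(3/\chi)^{\dim V}$, where $\chi=(10k^2\sqrt{\dim V})^{-1}$. Let $v_0=(1,0,\dots,0)$.

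> **Algorithm 1: Refine$(a,r)$.** Let $V_0=\operatorname{span}(v_0,a_1,\dots,a_k)$.
>
> 1. For each $\alpha$ and $\xi\in\Xi(V_0)$, compress $\hat\Psi^{(2)}_\alpha(\xi)$ to $V_0^\perp$. Take the $k$ eigenvectors with largest absolute eigenvalues, or all if there are fewer. Adjoin these vectors to $V_0$ to get $V_1$.
> 2. Adjoin all vectors $\hat\Psi^{(1)}_\alpha(\xi)$, $\xi\in\Xi(V_1)$, to $V_1$ to get $V_2$.
> 3. Minimize $\max_{\alpha,\,\xi\in\Xi(V_2)}\big|\hat\Psi^{(0)}_\alpha(\xi)-\sum_b\pi_b\psi_\alpha(\beta_b,\xi)\big|$ over $\theta=(\beta_b)\in V_2^k$ with $\rho(\theta,a)\le r$ and probability vectors $\pi$ with all $\pi_b\ge w/2$. Return a minimizing $\theta$, each vector computed to within $r/n$.
>
> The *balanced version* fixes $\pi_b=1/k$.

> **Algorithm 2.** The input includes a numerical precision $r_{\min}>0$.
>
> **Stage I.** Start from $a=(0,\dots,0)$ and $r=4\max_{i\in J_1}|y_i|$. While $r\ge r_{\min}$, replace $a$ by Refine$(a,r)$ and then halve $r$. All estimates use $J_1$ and a constant level $T_0$.
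>
> **Stage II.** Let $\hat\sigma$ be the $\lceil c_0|J_2|\rceil$-th largest of the numbers $\min_b|y_i-\langle x_i,a_b\rangle|$, $i\in J_2$. Return $\hat\theta=\mathrm{Refine}(a,C_0\hat\sigma)$. Its three steps use the folds $J_3,J_4,J_5$ and the levels $\epsilon^{-1/2},\epsilon^{-1/2},\delta^{-1/2}$, respectively.

The constants $T_0,c_0,C_0$ depend only on $k,w,K$ and are chosen in the proofs.

### 3.2 Arbitrary Noise

Here the noise may depend on the design, the labels and the regressors.

**Theorem 1 (Arbitrary noise).** There is a constant $C$ such that, if $n\ge C(p+t)$, the following holds with probability at least $1-Ce^{-t}$. For every $\sigma\ge r_{\min}$ and every $e\in\mathbb R^n$ with $|e_i|>\sigma$ for at most $n/C$ indices, the output of Stage I satisfies
$$\rho(a,\theta^*)\le C\sigma.$$
In particular, $\rho(a,\theta^*)\le C^2\|e\|_1/n+Cr_{\min}$ for every $e$.

Thus $O(p)$ noiseless samples give recovery to any precision, even if a small constant fraction of the responses is corrupted.

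**Discussion of Assumptions.** Any standardized sub-Gaussian law with more than $m$ support points satisfies (3) for some $K$. For $k=2$, the arbitrary-noise theorem of [1] also covers some laws with fewer support points, which we do not.

Some condition that strengthens with $k$ is unavoidable. Suppose $p=2$ and $x$ takes $L$ values. Choose a vector of generic length orthogonal to each value. The even and the odd subset sums of these vectors form two disjoint sets of $2^{L-1}$ regressors. Under uniform random labels they produce the same law of $(x,y)$.

### 3.3 Stochastic Noise and Consistency

Now assume that the $e_i$ are independent of each other and of the design, and that for some unknown $\sigma\ge r_{\min}$,
$$\mathbb E|e_i|\ge\sigma/K,\qquad\|e_i\|_{L^{4m}}\le K\sigma.\tag{5}$$
They need not be centered or identically distributed. The sub-Gaussian noise of [1] satisfies (5) for a suitable $K$.

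**Theorem 2 (Stochastic noise).** Suppose $n\ge C(p+t)$, and let $\kappa=\max\{1,\sigma/\Delta\}\in[1,\infty]$. With probability at least $1-Ce^{-t}$,
$$\rho(\hat\theta,\theta^*)\le C\sigma F_{2k-1}(\epsilon,\delta,\kappa).$$
If $|n_b/n-1/k|\le\delta$ for all $b$ and Stage II uses the balanced version, the same holds with $F_k$ in place of $F_{2k-1}$.

For $k=2$ and balanced labels the second term of $F_2$ is at most the first, so
$$\rho(\hat\theta,\theta^*)\lesssim\begin{cases}\sigma\epsilon,&\Delta\ge\sigma,\\ \sigma^2\epsilon/\Delta,&\sigma\sqrt\epsilon\le\Delta\le\sigma,\\ \sigma\sqrt\epsilon,&\Delta\le\sigma\sqrt\epsilon.\end{cases}\tag{6}$$
Taking $t\asymp\log n$ gives the confidence level and imbalance of [1, Theorem 4]. The factor $\log^4n$ in that theorem becomes at most $\sqrt{1+(\log n)/p}$, and $n\gtrsim p$ suffices. Its assumptions of Gaussian design, known variance and relative separation are no longer needed.

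Dropping balance as well adds the term $\sigma\min\{n^{-1/6},\kappa^2n^{-1/2}\}$ at constant confidence. This term is dominated by (6) when $n\le p^3$. The next theorem shows that it is necessary in general.

### 3.4 Minimax Lower Bounds

For arbitrary noise, the two-point argument of [1] extends directly. Shifting all regressors by $u$ moves $\theta^*$ by $\|u\|$, and has the same effect on the data as the noise $e_i=\langle x_i,u\rangle$. This noise has $\|e\|_2\le C\sqrt n\|u\|$ with high probability, so Theorem 1 is optimal up to constants.

For stochastic noise we use i.i.d. labels with law $\pi$, independent of everything else. Let $\Theta_k(\Delta)$ be the class of $(\theta^*,\pi)$ with separation at least $\Delta$ and uniform $\pi$. Let $\Theta_{2k-1}(\Delta)$ be the larger class that only requires $\pi_b\ge1/(2k)$.

**Theorem 3 (Lower bound).** Let $n\ge p\ge2$, let the design be any law satisfying (3), and let $e_i\sim N(0,\sigma^2)$. For every $\Delta\ge0$ and $d\in\{k,2k-1\}$,
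$$\inf_{\hat\theta}\sup_{\Theta_d(\Delta)}\mathbb P\Big(\rho(\hat\theta,\theta^*)\ge c\,\sigma F_d\big(\sqrt{p/n},\,n^{-1/2},\,\max\{1,\sigma/\Delta\}\big)\Big)\ge\frac14.$$

By Hoeffding's inequality, these random labels meet the conditions of Theorem 2, with $w=1/(4k)$, with probability at least $1-2ke^{-2t}$. Taking $t$ to be a large constant shows that (2) is the minimax rate for $n\ge Cp$.

### 3.5 Implications for Phase Retrieval

Suppose we observe $|\langle x_i,\beta^*\rangle+e_i|$. As in [1], multiplying by independent random signs gives a mixture with regressors $\pm\beta^*$ and uniform labels independent of $(x_i,e_i)$. Hence (6) holds with $\Delta=2\|\beta^*\|$ under (3) and (5). The noise need not be symmetric.

### 3.6 Scalability

We count arithmetic operations on real numbers. The dimension of $V_2$ and the number of pairs $(\alpha,\xi)$ are bounded in terms of $k$, and each summand of (4) costs $Cp^2$ operations.

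Step 3 of Algorithm 1 is a semialgebraic problem of bounded size. By Tarski's decision procedure, a bounded number of operations decides whether a given box contains a minimizer. Bisection therefore solves this step in $C\log n$ operations.

Each call to Refine thus costs $Cnp^2$ operations and $C$ eigendecompositions. There are $O(\log(2+\|y\|_\infty/r_{\min}))$ calls. The constants grow very quickly with $k$.

## 4 Proof Outline

### 4.1 Notation and Preliminaries

For the upper bounds assume $n\ge C(p+t)$. By Hoeffding's inequality, with probability at least $1-Ce^{-t}$ every fold has at least $n/12$ samples, and its label proportions are within $C\delta$ of $n_b/n$. In particular they are at least $w/2$. We condition on such a split.

For a unit vector $u$, let $\partial_u$ be the derivative in $\xi$ along $u$, and put
$$Y_u(x)=1+\langle u,x\rangle^2+\sum_lu(l)^2x(l)^2.$$
Sub-Gaussianity and Minkowski's inequality give $\|Y_u\|_{L^q}\le Cq$ for all $q\ge1$. They also show that each fixed moment of $\Gamma(x,\xi)$ is bounded when $\|\xi\|=1$.

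**Lemma 1 (Kernel).**

(a) Let $P$ be a polynomial on $\mathbb R^p$ of degree at most $\ell\le m$, with degree-$\ell$ homogeneous part $P_\ell$. Then $\mathbb E[P(x)\Phi_\ell(x,\xi)]=P_\ell(\xi)$ for all $\xi$.

(b) For all $x$, unit $\xi,u$, $\ell\le m$ and $j\le2$, we have $|\partial_u^j\Phi_\ell|\le C\Gamma Y_u$. With probability at least $1-Ce^{-t}$ over $J_0$, we also have $|\partial_u^j(\hat\Phi_\ell-\Phi_\ell)|\le C\delta\Gamma Y_u$ for all these arguments.

We condition on the event in (b) as well.

**Lemma 2 (Good directions).** For any $3k$ or fewer points of $V$, some $\xi\in\Xi(V)$ satisfies $|\langle\xi,v-v'\rangle|\ge\chi\|v-v'\|$ for every pair $v,v'$ of them.

We call such a $\xi$ *good* for these points. All our subspaces have bounded dimension, so $\chi\ge c$.

For the next lemma take $r=1$ and a direction $\xi$ that is good for the centers. Put
$$\tau_b=\langle\xi,a_b\rangle,\qquad q_\alpha(s)=S_\alpha^{-1}\prod_b(s-\tau_b)^{\alpha_b}.$$
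Split a finite list of reals into *clusters* by cutting at each gap of length at least $1$. For an interval $I$, let $\|f\|_I=\max_{0\le j\le3k}\max_I|f^{(j)}|$. Interpolation at a point listed $j$ times means matching the derivatives of order less than $j$.

**Lemma 3 (Localization).** Let $s_1,\dots,s_N$, with $N\le3k$, be a list at Hausdorff distance at most $1$ from $\{\tau_b\}$. Let $I$ be the convex hull of one cluster, and let $f$ be a polynomial. There is $q=\sum_{|\alpha|\le m}\lambda_\alpha q_\alpha$, with $\sum|\lambda_\alpha|\le C\|f\|_I$, that interpolates $f$ at the listed points in $I$ and interpolates $0$ at the other listed points.

### 4.2 Upper Bounds: Proof Outline

Both upper bounds rest on one deterministic statement.

**Proposition 1.** There are constants $c_1,C_1$ with the following property. Suppose $\rho(a,\theta^*)\le r$. Suppose the estimates used in Steps 1 and 2 of Refine have error at most $\epsilon_0\le c_1$, and those in Step 3 have error at most $\delta_0\in[1/n,c_1]$. Then the output $\theta$ satisfies
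$$\rho(\theta,\theta^*)\le C_1rF_d\big(\epsilon_0,\delta_0,\max\{1,r/\Delta\}\big)$$
with $d=2k-1$. For the balanced version it holds with $d=k$, provided the label proportions in Step 3 are within $\delta_0$ of $1/k$.

For Theorem 1, we show that (4) has small constant error uniformly in $(a,r,\xi)$ while $r\gtrsim\sigma$. Each round then halves the error without new samples. For Theorem 2, a final call with $r\asymp\sigma$ and fresh samples has $\epsilon_0\asymp\epsilon$ and $\delta_0\asymp\delta$.

### 4.3 Lower Bounds: Proof Outline

We start from $k$ equally spaced points on a line. Moving them off the line, with coefficients that annihilate polynomials of degree $k-2$, gives the first term of (2). Moving them along the line while preserving $d-1$ moments gives the second.

## 5 Conclusion

For fixed $k$, mixed regression under (3) has minimax rate (2), and polynomial-time computation costs only a constant factor in error. We do not know whether the same rate holds for designs with dependent coordinates, or what the best dependence on $k$ and $w$ is.

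# Appendix

## A Proof of Proposition 1

Rescale so that $r=1$, and put $\kappa=\max\{1,1/\Delta\}$. Write $s_b=\langle\xi,\beta_b^*\rangle$, and let $\pi^*$ be the label proportions of the fold in use. If $u\perp V_0$, then $\psi_\alpha(\beta,\xi+su)=q_\alpha(\langle\xi,\beta\rangle+s\langle u,\beta\rangle)$. Therefore
$$\partial_u^j\Psi_\alpha(\xi)=\sum_b\pi_b^*\,q_\alpha^{(j)}(s_b)\,\langle u,\beta_b^*\rangle^j.\tag{7}$$
Call the instance *separated* if $1/\kappa\ge C_2\max\{\epsilon_0^{1/2},\delta_0^{1/d}\}$, where $C_2$ is a sufficiently large constant.

### Step (1): Second derivatives

Choose $\xi\in\Xi(V_0)$ good for the centers. By (7), the compression of $\nabla^2\Psi_\alpha(\xi)$ to $V_0^\perp$ has rank at most $k$. By Weyl's inequality, the eigenvalues discarded by the algorithm are at most $\epsilon_0$ in absolute value. Hence $|\partial_u^2\Psi_\alpha(\xi)|\le2\epsilon_0$ for all $\alpha$ and all unit $u\perp V_1$.

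Apply Lemma 3 with each $s_b$ listed three times and $f(s)=(s-\min I)^2/2$. By (7), $\sum_{s_b\in I}\pi_b^*\langle u,\beta_b^*\rangle^2\le C\epsilon_0$ for each cluster. Thus
$$\operatorname{dist}(\beta_b^*,V_1)\le C\epsilon_0^{1/2}\quad\text{for all }b.\tag{8}$$

### Step (2): First derivatives

Suppose the instance is separated. By (8), the projections of the $\beta_b^*$ on $V_1$ are at least $1/(2\kappa)$ apart. Choose $\xi\in\Xi(V_1)$ good for these projections and the centers. Then the $s_b$ are at least $c/\kappa$ apart.

Fix $b$, and let $I$ be the hull of its cluster. Let $f'$ be the Lagrange polynomial that equals $1$ at $s_b$ and $0$ at the other $s_{b'}\in I$, and let $f(s_b)=0$. Then $\|f\|_I\le C\kappa^{k-1}$.

For unit $u\perp V_2$ we have $|\partial_u\Psi_\alpha(\xi)|\le\epsilon_0$, since $u$ is orthogonal to the estimated gradient. Lemma 3, with each point listed twice, and (7) give
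$$\operatorname{dist}(\beta_b^*,V_2)\le C\kappa^{k-1}\epsilon_0.\tag{9}$$

### Step (3): The fit

Let $\bar\theta$ be the projection of $\theta^*$ on $V_2$. It is feasible, because projection fixes the centers and does not increase distances. For $\xi\in V_2$, projection does not change $\psi_\alpha(\beta_b^*,\xi)$.

Give $\bar\theta$ the weights $\pi^*$, or uniform weights in the balanced version. Since $|\psi_\alpha(\beta_b^*,\xi)|\le1$, its objective value is at most $(k+1)\delta_0$.

Let $(\theta,\pi)$ be an exact minimizer, and choose $\xi\in\Xi(V_2)$ good for the points of $a$, $\bar\theta$ and $\theta$. Put $s_b'=\langle\xi,\beta_b\rangle$. Let $\nu$ and $\nu'$ be the measures with atoms $s_b$ and $s_b'$ and the respective weights. Then $|\int q_\alpha\,d(\nu-\nu')|\le C\delta_0$ for all $\alpha$. Lemma 3, applied to these $2k$ atoms, gives
$$\Big|\int_If\,d(\nu-\nu')\Big|\le C\delta_0\|f\|_I\tag{10}$$
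for every cluster hull $I$ and polynomial $f$. We claim that
$$\rho(\theta,\bar\theta)\le C\delta_0^{1/d},\qquad\text{and}\qquad\rho(\theta,\bar\theta)\le C\kappa^{d-1}\delta_0\ \text{ if the instance is separated}.\tag{11}$$
As $\xi$ is good, it suffices to prove these bounds for the sets $\{s_b\}$ and $\{s_b'\}$.

*Unknown proportions.* Taking $f=1$ in (10) shows that each cluster contains atoms of both measures, if $c_1$ is small. We construct $f$ of degree at most $2k-1$, with leading coefficient $\pm1$, whose roots are the atoms of $\nu'$ in $I$, and which is nonnegative on the atoms of $\nu$.

- If $\nu'$ has fewer than $k$ distinct atoms in $I$, make each a double root.
- Otherwise its atoms cut the line into $k+1$ open intervals, one of which has no atom of $\nu$. Make the finite endpoints of that interval simple roots and the other atoms double roots. Choose the sign so that $f\ge0$ outside that interval.

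If $s_b\in I$ is at distance $D$ from the roots, (10) gives $(w/2)D^{\deg f}\le C\delta_0$. Since $D\le2k$, we get $D\le C\delta_0^{1/(2k-1)}$. Exchanging $\nu$ and $\nu'$ proves the first bound in (11).

*Balanced proportions.* Taking $f=1$ shows that $\nu$ and $\nu'$ have equally many atoms in $I$, counted with multiplicity. Translate so that $0\in I$. By (10), the first $k$ power sums of the two lists of atoms in $I$ differ by at most $C\delta_0$. By Newton's identities, so do the coefficients of the monic polynomials with these roots. Evaluating at $s_b\in I$ gives
$$\prod_{l:\,s_l'\in I}|s_b-s_l'|\le C\delta_0.\tag{12}$$
This and the symmetric statement prove the first bound with $d=k$.

*Separated instances.* By (8), the $s_b$ are at least $c/\kappa$ apart, with $c\le1$. For large $C_2$, the first bound lets us relabel so that $|s_b-s_b'|\le c/(4\kappa)$ for every $b$. Then $s_b'$ is in the cluster of $s_b$, and all the other atoms are at least $c/(2\kappa)$ from $s_b$.

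In the balanced case, (12) gives $|s_b-s_b'|\le C\kappa^{k-1}\delta_0$. In the general case, apply (10) to
$$f(s)=\prod_{l\ne b:\,s_l\in I}(s-s_l)\prod_{l:\,s_l'\in I}(s-s_l')$$
to get $|s_b-s_b'|\le C\kappa^{2k-2}\delta_0$. This proves (11).

### Step (4): Producing error bounds

For a separated instance, (8), (9) and (11) give $\rho(\theta,\theta^*)\le CF_d$.

Otherwise, (8) and (11) give $\rho(\theta,\theta^*)\le CM$, where $M=\max\{\epsilon_0^{1/2},\delta_0^{1/d}\}$ and $\kappa\ge1/(C_2M)$. If $M=\epsilon_0^{1/2}$, then $\kappa^{k-1}\epsilon_0\ge\kappa\epsilon_0\ge cM$. If $M=\delta_0^{1/d}$, then $\kappa^{d-1}\delta_0\ge cM$. In both cases $M\le CF_d$.

Rounding the minimizer adds at most $1/n\le\delta_0\le F_d$. ∎

## B Proof of Theorem 1

### Step (1): Bias

Suppose $\rho(a,\theta^*)\le r$. For a label $z$, choose a center $a_{b'}$ within $r$ of $\beta_z^*$. Put $r_{z,b}=r+\|a_{b'}-a_b\|$ and $v_{z,b}=(\beta_z^*-a_b)/r_{z,b}$. For a sample with this label,
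$$R_\alpha=\vartheta\prod_b\big(\langle x,v_{z,b}\rangle+e/r_{z,b}\big)^{\alpha_b},\qquad0<\vartheta\le1,\quad\|v_{z,b}\|\le1,\quad r_{z,b}\ge r.\tag{13}$$
Fix unit $\xi,u$, and let $Z=[R_\alpha]_T\mathbf 1\{\Gamma\le T\}\partial_u^j\hat\Phi_{|\alpha|}$. By Lemma 1(b),
$$|Z|\le C\min\{T^2,|R_\alpha|\Gamma\}\,Y_u.\tag{14}$$

Suppose for the moment that $e$ is independent of $x$ and $\|e\|_{L^{4m}}\le Kr$. Then (13) and Hölder's inequality give $\|R_\alpha\|_{L^4}\le C$. Lemma 1(a), applied conditionally on $e$, gives $\mathbb E[R_\alpha\Phi_{|\alpha|}(x,\xi)]=\psi_\alpha(\beta_z^*,\xi)$. This is a polynomial identity in $\xi$, so it may be differentiated. Also,
$$|Z-R_\alpha\partial_u^j\Phi_{|\alpha|}|\le C|R_\alpha|\Gamma Y_u\Big(\frac{R_\alpha^2+\Gamma^2}{T^2}+\delta\Big).$$
Hölder's inequality now gives
$$|\mathbb EZ-\partial_u^j\psi_\alpha(\beta_z^*,\xi)|\le C(T^{-2}+\delta).\tag{15}$$

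### Step (2): Uniform accuracy

We use three standard facts.

- **(F1)** A class of sets with $N$ real parameters, defined by a Boolean combination of a bounded number of polynomial inequalities of bounded degree, has VC dimension $O(N)$ [15, Theorem 2.2].
- **(F2)** Suppose a class of functions is bounded by $B$ and its subgraphs have VC dimension $v$. With probability at least $1-e^{-s}$, all averages over $N$ i.i.d. samples are within $CB\sqrt{(v+s)/N}$ of their means. This follows from [16, Theorems 2.6.7 and 2.14.1] and McDiarmid's inequality.
- **(F3)** Suppose $N$ independent variables satisfy $\mathbb E|Z_i|^q\le q!\,C^qB^{q-2}$ for all integers $q\ge2$. With probability at least $1-2e^{-s}$, their average is within $C'(\sqrt{s/N}+Bs/N)$ of its mean [17, Theorem 2.10].

Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb R^p$ with $|\mathcal N|\le9^p$. The norm of a vector or symmetric matrix is at most twice the maximum absolute value of its linear or quadratic form on $\mathcal N$.

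**Lemma 4.** For each $\eta\in(0,1)$ there are $T$ and $C_*\ge4$, depending only on $\eta,k,w,K$, such that the following holds with probability at least $1-Ce^{-t}$ when $n\ge C_*(p+t)$. The estimates (4) on $J_1$ have error at most $\eta$, simultaneously for

- all $\sigma>0$ and all $e$ with $|e_i|>\sigma$ for at most $n/C_*$ indices;
- all $(a,r)$ with $\rho(a,\theta^*)\le r$ and $r\ge C_*\sigma$;
- all unit $\xi$, all $\alpha$, and $j\le2$.

*Proof.* Fix $\alpha$, $j$ and $u\in\mathcal N$. Let $Z_i^0$ be $Z_i$ computed from the noiseless response. It satisfies (14) and (15). Take parameters $L,G\ge1$.

*Samples with $Y_u>L$.* The variable $Y_u\mathbf 1\{Y_u>L\}$ has mean at most $C/L$. By (F3), its average is at most $C(1/L+\epsilon)$, except with probability $2e^{-4(p+t)}$. By (14), these samples contribute at most $CT^2(1/L+\epsilon)$ to the averages of $Z_i$ and $Z_i^0$ and to the mean of $Z_i^0$.

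*Fluctuations when $Y_u\le L$.* For each label, $Z^0\mathbf 1\{Y_u\le L\}$ is a function of $x$ bounded by $CT^2L$. It is indexed by the $O(p)$ parameters $(1/S_\alpha,a,\xi)$, and (F1) applies to its subgraphs. By (F2), applied within each label, the deviation of the average is uniformly at most $CT^2L\epsilon$, except with probability $ke^{-4(p+t)}$.

*Effect of the noise when $Y_u\le L$.* With probability at least $1-2e^{-n}$, the design matrix has operator norm at most $C\sqrt n$ [18]. On this event, whatever the vectors in (13), at most $Cn/G^2$ samples have $\max_{z,b}|\langle x_i,v_{z,b}\rangle|>G$. For any other sample with $|e_i|\le\sigma$, (13) shows that the noise changes $R_\alpha$ by at most $CG^m/C_*$. Clipping is $1$-Lipschitz and bounded by $T$. Hence the average of $|Z_i-Z_i^0|\mathbf 1\{Y_u\le L\}$ is at most $CT^2L(G^{-2}+G^m/C_*)$.

Take a union bound over $\alpha,j,u$, and use $\delta\le\epsilon\le C_*^{-1/2}$. The total error is at most
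$$C\Big[T^{-2}+\frac{T^2}L+T^2L\Big(G^{-2}+\frac{G^m}{C_*}+C_*^{-1/2}\Big)\Big].$$
Choose $T$, $L$, $G$ and $C_*$ large, in this order. ∎

### Step (3): Producing error bounds

Choose $\eta\le c_1$ with $C_1(\eta^{1/2}+\eta^{1/(2k-1)})\le1/2$. Take $T_0$ and $C_*$ from Lemma 4, and assume $n\ge1/\eta$. By Proposition 1, if $\rho(a,\theta^*)\le r$ and $r\ge C_*\sigma$, the next centers are within $r/2$ of $\theta^*$.

By the Paley–Zygmund and Hoeffding inequalities, with probability at least $1-ke^{-cn}$ each label $b$ has at least $cn$ samples in $J_1$ with $|\langle x_i,\beta_b^*\rangle|\ge\|\beta_b^*\|/2$. If the constant in the theorem is large, one of these has $|e_i|\le\sigma$. So $\|\beta_b^*\|\le2(\max_{J_1}|y_i|+\sigma)$, and the starting point satisfies
$$\rho(a,\theta^*)\le\max\{r,C_*\sigma\}.$$

This inequality persists up to and including the first time that $r<C_*\sigma$. The loop does not stop earlier, since $r_{\min}\le\sigma$. Each later round moves the centers by at most $2r$ in Hausdorff distance, because of the constraint in Step 3 of Refine. These moves sum to at most $4C_*\sigma$, so the final error is at most $5C_*\sigma$.

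The last assertion follows from Markov's inequality with $\sigma=\max\{r_{\min},C\|e\|_1/n\}$. ∎

## C Proof of Theorem 2

### Step (1): The initial estimate

By (5) and the inequalities of Markov and Hoeffding, with probability at least $1-e^{-cn}$ the noise meets the condition of Theorem 1 at level $C\sigma$. Hence $\rho(a,\theta^*)\le C\sigma$ with probability at least $1-Ce^{-t}$. The centers depend only on the folds $J_0$ and $J_1$, on which we now condition.

### Step (2): The noise level

We show that $\hat\sigma\asymp\sigma$. For $i\in J_2$ let $D_i=\min_b|y_i-\langle x_i,a_b\rangle|$. Using the center nearest to $\beta^*_{z_i}$ gives $\|D_i\|_{L^2}\le C\sigma$.

For a lower bound, condition on $e_i=e\ne0$. Put
$$v_b=\beta_{z_i}^*-a_b,\qquad f_b(x)=\frac{\langle x,v_b\rangle+e}{\|v_b\|+|e|},\qquad P=\prod_{b=1}^kf_b.$$
Let $\Pi$ be the projection on $V=\operatorname{span}(v_0,v_1,\dots,v_k)$. By Lemma 1 and Cauchy–Schwarz, the top homogeneous part satisfies $|P_k(x)|\le C\|P\|_{L^2}\|\Pi x\|^k$. Thus $\|P_k\|_{L^2}\le C\|P\|_{L^2}$. Repeating this with $P-P_k$, and then with the lower degrees, gives
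$$\sup_{\|x\|\le1}|P(x)|\le C\|P\|_{L^2}.$$

Choose $\xi\in\Xi(V)$ good for $0,v_1,\dots,v_k$. Then $f_b(s\xi)=A_bs+B_b$ with $|A_b|+|B_b|\ge c$. Take $s\in[0,1]$ at distance at least $1/(2k)$ from the roots of these $k$ functions. For this $s$,
$$|f_b(s\xi)|\ge\max\{|A_b|/(2k),\,|B_b|-|A_b|\}\ge c.$$
So $\|P\|_{L^2}\ge c$. By Cauchy–Schwarz,
$$c\le\mathbb EP^2\le\big(\mathbb E\min_b|f_b|\big)^{1/2}\big(\mathbb E\max_b|f_b|^{4k-1}\big)^{1/2}\le C\big(\mathbb E\min_b|f_b|\big)^{1/2}.$$
Since $D_i\ge|e|\min_b|f_b(x_i)|$, averaging over $e$ gives $\mathbb ED_i\ge c\sigma$.

Paley–Zygmund now gives $\mathbb P(D_i\ge c\sigma)\ge2c_0$ for a constant $c_0$, which we use in Algorithm 2. Markov gives $\mathbb P(D_i>C\sigma)\le c_0/2$. By Hoeffding, $c\sigma\le\hat\sigma\le C\sigma$ with probability at least $1-2e^{-cn}$. For a large constant $C_0$, the radius $r=C_0\hat\sigma$ therefore satisfies
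$$\max\{\sigma,\rho(a,\theta^*)\}\le r\le C\sigma.$$

### Step (3): Producing error bounds

In each step of the final call, condition on the earlier folds. Then $a$, $r$ and the boundedly many directions $\xi$ of that step are fixed. The bias bound (15) applies. By (14) and Hölder's inequality,
$$\mathbb E|Z_i|^q\le C^qT^{2(q-2)}\|R_\alpha\|_{L^4}^2\|\Gamma\|_{L^8}^2\|Y_u\|_{L^{4q}}^q\le q!\,C^qT^{2(q-2)}.$$
By (F3), when $T^2=\sqrt{n/s}$, the error in a fixed direction $u$ is at most $C(\sqrt{s/n}+\delta)$, except with probability $2e^{-4s}$.

For Steps 1 and 2 of Refine, take $s=p+t$ and a union bound over $\mathcal N$. For Step 3, take $s=t$; the estimates are scalars, so no net is needed. Proposition 1 then applies with $\epsilon_0=C\epsilon$ and $\delta_0=C\delta$. In the balanced case, the proportions of $J_5$ are within $C\delta$ of $1/k$, as required. Finally, $r\le C\sigma$ and $F_d(C\epsilon,C\delta,C\kappa)\le C'F_d(\epsilon,\delta,\kappa)$. ∎

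## D Proof of Theorem 3

Scale so that $\sigma=1$. In this section $\epsilon=\sqrt{p/n}$, $\delta=n^{-1/2}$ and $\tau_b=2b-k-1$. It suffices to prove the bound for each term of $F_d$ separately. We choose a small constant $c_2$ and then a much smaller one, $c_3$.

Let $H,H_0$ be finitely supported laws on $\mathbb R$ with moments $\mu_l,\mu_l^0$, where $\mu_1^0=0$. Let $\phi$ be the standard normal density. As in [11],
$$\mathrm{KL}(H*\phi\,\|\,H_0*\phi)\le e^{\mu_2^0/2}\sum_{l\ge1}\frac{(\mu_l-\mu_l^0)^2}{l!}.\tag{16}$$
Indeed, $H_0*\phi\ge e^{-\mu_2^0/2}\phi$ by Jensen's inequality, and $(H*\phi)/\phi=\sum_l\mu_l\mathrm{He}_l/l!$. Orthogonality of the Hermite polynomials bounds the $\chi^2$ divergence, and hence KL, by the right side.

### D.1 The first term

Choose $\lambda\in\mathbb R^k$ with $\max_b|\lambda_b|=1$ and $\sum_b\lambda_b\tau_b^l=0$ for $0\le l\le k-2$. For $u\perp v_0$, let $\mathbb P_u$ be the law of one sample with uniform labels and regressors
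$$\beta_b^u=\Delta\tau_bv_0+\lambda_bu.$$
These regressors have separation at least $\Delta$. Take $\|u\|=h:=c_3\min\{\epsilon^{1/2},\kappa^{k-1}\epsilon\}$.

Suppose first that $\Delta\le c_2$. Given $x$, put $A=\Delta x(1)$ and $B=\langle x,u\rangle$. The $l$-th moments of the noiseless responses under $\mathbb P_u$ and $\mathbb P_0$ differ by
$$\frac1k\sum_b\big[(A\tau_b+\lambda_bB)^l-(A\tau_b)^l\big].$$
The term linear in $B$ vanishes for $l\le k-1$. So for every $l$ this difference is at most
$$C^l(1+|A|+|B|)^l\big(|B||A|^{k-1}+B^2\big)$$
in absolute value. By (16), Hölder's inequality and sub-Gaussianity, for small $c_2$,
$$\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le C\,\mathbb E\big[e^{C(A^2+B^2)}(B^2A^{2k-2}+B^4)\big]\le C(h^2\kappa^{2-2k}+h^4).$$
If $\Delta>c_2$, revealing the label gives $\mathrm{KL}\le h^2/2$, and the same final bound holds because $\kappa\le1/c_2$. In both cases $n\,\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le Cc_3^2p$.

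For $p$ above a constant, a greedy packing gives $e^{cp}$ unit vectors orthogonal to $v_0$ whose pairwise inner products are at most $1/2$ in absolute value. Multiply them by $h$. Projecting on $v_0^\perp$ shows that the corresponding sets of regressors are at least $h/2$ apart. The mutual information between a uniformly chosen set and the data is at most $Cc_3^2p$. For small $c_3$, Fano's inequality gives error at least $h/4$ with probability at least $1/4$.

For bounded $p$, compare a single $u$ with $0$. The two sets are at least $h$ apart, and Pinsker's inequality bounds the total variation distance between the laws of the data by $1/2$. The same conclusion follows.

### D.2 The second term

If $\Delta>c_2$, this term is at most $C\delta$ and is dominated by the first. Assume $\Delta\le c_2$, and let $H_0$ be uniform on $\tau_1,\dots,\tau_k$.

For $d=k$, consider the map from the atoms to the moments of orders $1,\dots,k$. For $d=2k-1$, consider the map from the atoms and weights to the moments of orders $0,\dots,2k-1$. At $H_0$, up to nonzero row and column factors, the Jacobians are a Vandermonde and a confluent Vandermonde matrix. Both are invertible.

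The inverse function theorem gives a smooth curve $H_s$, $0\le s\le s_0$, whose moments of order below $d$ are constant and whose $d$-th moment is $\mu_d^0+s$. Some atom $\tau_b(s)$ has nonzero velocity at $s=0$. Otherwise the constancy of the moments of orders $0,\dots,k-1$ would force all weight velocities to vanish too, and the $d$-th moment would have derivative zero.

For small $s_0$, the supports of $H_s$ and $H_0$ are therefore at Hausdorff distance at least $cs$. Moreover, the atoms of $H_s$ stay at least $1$ apart, its weights stay above $1/(2k)$, and its $l$-th moment is within $C^ls$ of $\mu_l^0$.

Put $A=\max\{\Delta,c_2\delta^{1/d}\}\le c_2$. Use the regressors $A\tau_b(s)v_0$ with the weights of $H_s$. By (16), the divergence of one sample from the model with $s=0$ is at most
$$Cs^2\,\mathbb E\big[(A\zeta)^{2d}e^{CA^2\zeta^2}\big]\le Cs^2A^{2d}.$$
Take $s=c_3\delta A^{-d}$, which is at most $s_0$ for small $c_3$. By Pinsker's inequality the laws of the full data are within total variation $1/2$. The two sets of regressors are at distance at least
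$$cAs\ge c'\min\{\delta^{1/d},\kappa^{d-1}\delta\}.$$
The two-point bound completes the proof. ∎

## E Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

(a) Multiplying the defining series over the coordinates gives
$$\Phi_\ell(x,\xi)=\sum_{|\gamma|=\ell}\xi^\gamma\prod_lh_{\gamma_l}(x(l)).$$
Let $|\gamma'|\le\ell=|\gamma|$. By independence, $\mathbb E[x^{\gamma'}\prod_lh_{\gamma_l}(x(l))]$ vanishes unless $\gamma_l'\ge\gamma_l$ for every $l$. That forces $\gamma'=\gamma$, and the expectation is then $1$.

(b) The coefficients of $h_j$ form the last column of the inverse of the Hankel matrix $(\mathbb E\zeta^{i+i'})_{0\le i,i'\le j}$. The entries of this matrix are bounded. Its determinant is the product of the squared norms of the monic orthogonal polynomials, so it is at least $K^{-j-1}$. Hence the coefficients of $h_j$ and $g_j$ are bounded Lipschitz functions of the moments, within distance $c$ of the true moments.

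Each clipped moment estimate has bias at most $\delta\,\mathbb E\zeta^{2j}$. By Bernstein's inequality, all of them are within $C\delta$ of the truth with probability at least $1-Ce^{-t}$. On this event the estimated polynomials satisfy $\hat g_1=g_1$, and the coefficients of $\hat g_j-g_j$ are at most $C\delta$ in absolute value.

Put $\Gamma_0=\Gamma^{1/m}$. For $i\ge2$, the bound $|g_i(s)|\le C(1+|s|^m)$ and Cauchy–Schwarz give
$$|U_i|+|\partial_uU_i|\le C\Big(\sum_l\xi(l)^2g_i(x(l))^2\Big)^{1/2}\le C\Gamma_0.$$
The same bound holds for $\partial_u^2U_i$ when $i\ge3$. The remaining terms are
$$U_1=\langle\xi,x\rangle,\qquad\partial_uU_1=\langle u,x\rangle,\qquad\partial_u^2U_1=0,\qquad\partial_u^2U_2=2\sum_lu(l)^2g_2(x(l)).$$
Since $\deg g_2\le2$, in all cases $|\partial_u^jU_i|\le C\Gamma_0Y_u^{j/2}$. The differences $\hat U_i-U_i$ obey the same bounds with an extra factor $\delta$. As $\Phi_\ell$ is a fixed polynomial of degree at most $m$ in $U_1,\dots,U_m$, the product rule gives both claims. ∎

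### E.2 Proof of Lemma 2

If $\xi$ is uniform on the unit sphere of $V$, then $\mathbb P(|\langle\xi,v\rangle|<s\|v\|)\le s\sqrt{\dim V}$ for $v\in V$. Take $s=2\chi$ and a union bound over the at most $9k^2/2$ differences. The total probability is at most $9/10$, so some unit vector works with constant $2\chi$. A nearest point of the net works with constant $\chi$. ∎

### E.3 Proof of Lemma 3

Put $\omega_i=1+\operatorname{dist}(s_i,I)$, and order the list so that $\omega_1\le\dots\le\omega_N$. The points in $I$ are then $s_1,\dots,s_M$ for some $M$, and $\omega_i\ge2$ for $i>M$. Define
$$Q(s)=\prod_{i>M}\Big(\frac{s-s_i}{\omega_i}\Big)^{2^{i-1}},\qquad W=\prod_{i=1}^N\omega_i^{2^{i-1}}.$$
On $I$ we have $|s-s_i|\ge\omega_i/2$ for $i>M$. Hence $\|f/Q\|_I\le C\|f\|_I$.

The interpolant of $f/Q$ at $s_1,\dots,s_M$ has the Newton form
$$P(s)=\sum_{l=0}^{M-1}\gamma_l\prod_{i\le l}(s-s_i).$$
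Each $\gamma_l$ is a divided difference of $f/Q$ on $I$, so $|\gamma_l|\le C\|f\|_I$. The polynomial $q=PQ$ has the required interpolation properties. It remains to expand it in the $q_\alpha$.

Choose $b(i)$ with $|s_i-\tau_{b(i)}|\le1$, and substitute $s-s_i=(s-\tau_{b(i)})+(\tau_{b(i)}-s_i)$. This writes $q$ as a combination of the polynomials $(S_\alpha/W)q_\alpha$, with coefficients of total size at most $C\|f\|_I$. Only exponents with $\alpha_b\le\sum_{i:b(i)=b}2^{i-1}$ occur, so $|\alpha|<2^N\le m$. We must show that $S_\alpha\le CW$ for these exponents.

Since $\xi$ is good for the centers and every $\tau_b$ is within $1$ of a listed point,
$$S_\alpha\le C\max_l\prod_i(1+|s_l-s_i|)^{2^{i-1}}.$$
The factor with $i=l$ equals $1$. The interval $I$ has length at most $N$, so $1+|s_l-s_i|\le C\max\{\omega_i,\omega_l\}$ for the other factors. Because $\sum_{i<l}2^{i-1}<2^{l-1}$, the product is at most
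$$C\,\omega_l^{2^{l-1}}\prod_{i>l}\omega_i^{2^{i-1}}\le CW.\qquad∎$$
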